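# Using the Memory of Echo State Networks to Make Optimal Control Convex

Claude

*Autonomous unpublished manuscript*

**Abstract.** An Echo State Network (ESN) is a recurrent network in which only a linear readout is trained, so that supervised learning is a convex minimisation. Reinforcement learning has lacked a counterpart, because squared temporal differences are biased unless each transition is sampled twice. We prove that memory can replace the second sample.

First, we find the minimiser of the mean squared temporal difference over history-dependent functionals. It is not the value, but a one-step filter recovers the value from it exactly, and it ranks actions correctly. Second, we construct a convex loss, evaluated on consecutive reservoir states of one exploratory trajectory. Its excess risk bounds both the suboptimality of the learned policy and the mean square error in the *optimal* value. Gradient descent on this loss has a finite-time guarantee for every discount factor and environment, with no Markov, mixing or Bellman completeness assumption, and it converges almost surely on stationary ergodic data. As an application we obtain a polynomial-time algorithm that competes with every policy in a Hilbert ball, at a rate that is minimax optimal up to logarithms.

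**Keywords:** Reservoir Computing, Reinforcement Learning, Double Sampling, Stochastic Optimal Control, Convex Optimisation

## 1. Introduction

An Echo State Network (ESN) [1, 2] passes a time series $z_k$ through a fixed random recurrent layer

$$x_k=\sigma(\boldsymbol A x_{k-1}+\boldsymbol C z_k+\boldsymbol\zeta)$$

and trains only a linear readout $W^\top x_k$. Large ESNs approximate any square integrable functional of the past [3]. A supervised problem with long memory is thereby reduced to minimising a convex loss averaged along one trajectory.

Hart, Olding, Cox, Isupova and Dawes [4] proposed to treat non-Markovian control in the same way. They record rewards $r_k$ under an exploratory policy, minimise

$$\frac1\ell\sum_{k=0}^{\ell-1}\big(r_k+\gamma W^\top x_{k+1}-W^\top x_k\big)^2+\lambda\|W\|^2, \tag{1}$$

and then act greedily. Their wider aim is to learn an optimal policy. To that end they study an ODE under a restriction on the condition number of the reservoir, and conjecture that an associated online recursion converges.

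The obstacle to this programme is the *double sampling problem* [5], [6, §11.5]. The Bellman equation contains a conditional expectation. Replacing it by one sample inside a square adds a variance term that depends on $W$. Known remedies introduce a second function class or a saddle point [7, 9, 11], optimise an objective that is non-convex for control [8, 10], or relax the Bellman inequalities against test functions [12]. Linear Q-learning need not converge (see [14] for a recent discussion). The non-Markovian theory of [13] requires a quantitative ergodicity condition and, for control, special structure such as indicator features.

The starting point of this paper is that the history of a process is random in forward time but deterministic in backward time: it determines the previous history. A network with memory can therefore evaluate a *backward* difference without sampling error. We draw three results from this.

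The first result (Theorem 3.1) identifies what (1) learns. For large reservoirs the fitted functional $H$ does not approach the value, and its Bellman residual stays bounded away from zero in any problem with temporal difference noise. Nevertheless $(H_k-\gamma H_{k-1}+\gamma r_{k-1})/(1-\gamma^2)$ does approach the value, and the greedy step of [4] becomes exact policy improvement. Inserting a maximum over actions into (1), by contrast, can make every policy a global minimiser (Proposition 3.2).

The second and main result (Theorem 3.5) is a convex loss $L$ for optimal control. Each readout $W$ defines a policy $\pi_W$ and a value estimate $\hat V_W$, and

$$\mathbb E\big[V^*-V^{\pi_W}\big]+\frac\tau4\,\mathbb E\big(\hat V_W-V^*\big)^2\le L(W)-\inf L .$$

Here $V^*$ is the optimal value, $\tau\ge0$ is a parameter of the loss, and the infimum is over all integrable functionals. The loss needs one trajectory and knowledge of the policy that generated it. It needs no model, adversary or target network. We are not aware of an earlier loss with these properties.

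The third result (Theorem 3.6) concerns gradient descent on $L$. It satisfies a finite-time bound in every environment, stationary or not, and converges almost surely under ergodicity alone. No condition links the discount factor to the reservoir. This provides the convergent online control algorithm sought in [4], although the update differs from the one conjectured there.

We then apply the theory to policy search. Global guarantees for policy gradient methods assume that the policy class is closed under improvement, or that value functions are well approximated [15, 16]. Methods that avoid such assumptions search over the class [17, 18]. For linear policies in a Hilbert ball, our algorithm needs neither, and its rate is minimax optimal up to logarithms.

Section 2 fixes notation. Section 3 proves the three results and relates them to earlier ideas. Section 4 treats policy search, and Section 5 concludes.

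## 2. Background

**Definition 2.1 (Control problem).** At time $k$ an agent with history $h_k$ chooses an action $a_k$. It receives a reward $r_k\in[0,1]$ and an observation $\omega_{k+1}$, drawn from an arbitrary kernel $P(\cdot\mid h_k,a_k)$ called the *environment*. The new history is $h_{k+1}=(h_k,a_k,r_k,\omega_{k+1})$. Actions and observations lie in Borel subsets of Euclidean spaces. A *policy* is a kernel $\pi(da\mid h)$.

Fix $\gamma\in(0,1)$ and put $B=1/(1-\gamma)$. Let $V^\pi(h)$ and $Q^\pi(h,a)$ be the expected discounted rewards under $\pi$. Both lie in $[0,B]$. The *advantage* is $A^\pi=Q^\pi-V^\pi$.

Data are generated by a *behaviour policy* $\mu$, and $\mathbb E$ denotes expectation under $\mu$. A *functional* is a measurable function $f(h,a)$. We write

$$f_k=f(h_k,a_k),\qquad \bar f_k=\int f(h_k,a)\,\mu(da\mid h_k)=\mathbb E[f_k\mid h_k],$$

and $f^\pm=\max(\pm f,0)$. Since $h_k$ contains $(h_{k-1},a_{k-1})$, the quantity $f_{k-1}$ is a function of $h_k$.

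**Definition 2.2 (Admissible policy).** A policy is *admissible* if $\pi(da\mid h)=\rho(h,a)\mu(da\mid h)$ for some functional $\rho$.

We use two settings. In the *general setting* time starts at $0$ and nothing more is assumed. In the *stationary setting* time runs over $\mathbb Z$, histories are left-infinite, and $z_k=(r_{k-1},\omega_k,a_k)$ is stationary. There we put $\|f\|_2^2=\mathbb Ef_0^2$, and define $V^*$ as the essential supremum of $V^\pi$ over admissible policies. If there are finitely many actions and $\mu$ gives each positive probability, then every policy is admissible and $V^*$ is the usual optimal value.

**Definition 2.3 (Reservoir).** A *reservoir* is a functional $x$ with values in a separable Hilbert space, whose inner product we write as $W^\top x$. An ESN gives the reservoir

$$x(h_k,a)=\sigma\big(\boldsymbol Ax_{k-1}+\boldsymbol C(r_{k-1},\omega_k,a)+\boldsymbol\zeta\big).$$

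An agent that knows $\mu$ computes $\bar x_k$ by feeding trial actions to the network, without consulting the environment.

We use the following approximation theorem, which is also stated in [4, Theorem 2.6].

**Theorem 2.4 (Gonon, Grigoryeva and Ortega [3]).** *Let the inputs be bounded, let $\|f\|_2<\infty$, and let $\varepsilon,\delta>0$. The parameters of the random ReLU ESN constructed in [3] can be chosen so that, with probability at least $1-\delta$, it has the echo state property and admits a readout with $\|W^\top x-f\|_2<\varepsilon$.*

The states of these networks are continuous functions of finitely many inputs, so they are bounded.

## 3. Novel results for ESNs

### 3.1. What least squares learns

We work in the stationary setting and write $Q=Q^\mu$. For a square integrable functional $H$, define

$$\delta_k=r_k+\gamma H_{k+1}-H_k,\qquad J(H)=\mathbb E\delta_0^2,\qquad s^2=J(Q).$$

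Thus $J$ is the population version of the first term of (1), and $s^2$ is the temporal difference noise of the true value. Define the *decoded* functional

$$(\mathcal DH)_k=H_k+\frac{\gamma}{1-\gamma^2}\,\delta_{k-1}=\frac{H_k-\gamma H_{k-1}+\gamma r_{k-1}}{1-\gamma^2}. \tag{2}$$

The first theorem says that $J$ measures the value error of $\mathcal DH$ exactly.

**Theorem 3.1.**

*(i) For every square integrable $H$,*

$$J(H)=(1-\gamma^2)^2\,\|\mathcal DH-Q\|_2^2+(1-\gamma^2)s^2 .$$

*(ii) The unique minimiser of $J$ is*

$$H^\circ_k=\sum_{j\ge0}\gamma^j\big((1-\gamma^2)Q_{k-j}-\gamma r_{k-j-1}\big).$$

*It satisfies $\mathcal DH^\circ=Q$ and $\|H^\circ-Q\|_2^2=\gamma^2s^2/(1-\gamma^2)$. Its Bellman residual $\mathbb E[\delta_0\mid h_0,a_0]$ has mean square $\gamma^2(1-\gamma^2)s^2$.*

*(iii) Draw trial actions $a^1,\dots,a^M$ from $\mu(\cdot\mid h_0)$, and let $\hat a$ maximise $H(h_0,\cdot)$ among them. Then*

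$$\mathbb E\Big[\max_iQ(h_0,a^i)-Q(h_0,\hat a)\Big]\le2\sqrt M\,\|\mathcal DH-Q\|_2 .$$

*(iv) Let the process be ergodic, and let the reservoir be bounded and finite dimensional. As $\ell\to\infty$ and then $\lambda\to0$, the minimiser of (1) converges almost surely. The limiting functional $\hat H$ satisfies*

$$\frac{\|\hat H-H^\circ\|_2}{1+\gamma}\le\|\mathcal D\hat H-Q\|_2\le B\min_W\|W^\top x-H^\circ\|_2 .$$

*Proof.* (i) Let $G_k=\sum_{j\ge0}\gamma^jr_{k+j}$ and $e_k=G_k-H_k$, so that $\delta_0=e_0-\gamma e_1$. Stationarity gives $\mathbb Ee_0^2=\mathbb Ee_1^2$. Expanding both squares, we find

$$\mathbb E(e_0-\gamma e_1)^2=\mathbb E(e_1-\gamma e_0)^2 .$$

Moreover

$$e_1-\gamma e_0=(1-\gamma^2)e_1-\gamma\delta_0=(1-\gamma^2)\big(G_1-(\mathcal DH)_1\big).$$

Now $(\mathcal DH)_1$ is a function of $(h_1,a_1)$, and $Q_1=\mathbb E[G_1\mid h_1,a_1]$. Hence

$$J(H)=(1-\gamma^2)^2\big(\|\mathcal DH-Q\|_2^2+\mathbb E(G_1-Q_1)^2\big).$$

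Finally, $G_1-Q_1=\sum_{j\ge0}\gamma^j\xi_{1+j}$, where the $\xi_k=r_k+\gamma Q_{k+1}-Q_k$ are martingale differences of variance $s^2$. So $\mathbb E(G_1-Q_1)^2=s^2/(1-\gamma^2)$.

(ii) Substitution in (2) gives $\mathcal DH^\circ=Q$. The triangle inequality gives

$$\frac{\|H-H'\|_2}{1+\gamma}\le\|\mathcal DH-\mathcal DH'\|_2\le B\|H-H'\|_2, \tag{3}$$

so the minimiser is unique. For $H=H^\circ$, equation (2) reads $Q_k-H_k^\circ=\gamma\delta_{k-1}/(1-\gamma^2)$, and (i) gives $\mathbb E\delta_0^2=(1-\gamma^2)s^2$. This yields the formula for $\|H^\circ-Q\|_2^2$.

Put $b=\mathbb E[\delta_0\mid h_0,a_0]$. The Bellman equation for $Q$ gives

$$b=(Q-H^\circ)_0-\gamma\,\mathbb E\big[(Q-H^\circ)_1\mid h_0,a_0\big]=\frac{\gamma\delta_{-1}-\gamma^2b}{1-\gamma^2}.$$

Thus $b=\gamma\delta_{-1}$, which gives the last formula.

(iii) By (2), the difference $H(h_0,a)-(1-\gamma^2)\mathcal DH(h_0,a)$ does not depend on $a$. So $\hat a$ also maximises $\mathcal DH$, and the loss is at most $2\max_i|\mathcal DH-Q|(h_0,a^i)$. Bound the maximum by the root of the sum of squares and apply Jensen's inequality.

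(iv) Put $\Xi=x_0-\gamma x_1$. By the ergodic theorem the minimiser of (1) tends to $(\mathbb E\,\Xi\Xi^\top+\lambda I)^{-1}\mathbb E[\Xi r_0]$. As $\lambda\to0$ this tends to a minimiser of $W\mapsto J(W^\top x)$. By (i) that readout also minimises $\|\mathcal D(W^\top x)-Q\|_2$. Now apply (3). ∎

For bounded inputs, Theorem 2.4 makes the right side of (iv) arbitrarily small. Large ESNs trained by (1) therefore approach $H^\circ$, whose Bellman residual is non-zero whenever $s>0$. For example, $s^2=\gamma^2/4$ when $r_k=a_k$ are independent fair bits. This corrects [4, Theorem 3.6], whose proof identifies the sampled residual with the Bellman residual. Part (iii) shows that the greedy step of [4] is valid all the same.

In operator terms, the lag $S$ is an isometry on functionals, and the normal operator of $J$ has the Wiener–Hopf factorisation $(I-\gamma S^*)(I-\gamma S)$. The same calculation underlies Hall's permanent income model [19]. It does not apply to memoryless features, whose span is not closed under $S$.

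The natural next step would be to put a maximum over actions inside (1). With memory this can fail completely.

**Proposition 3.2.** *Let $\mu$ be uniform on $K$ actions, with $\gamma^2K>1$. For every deterministic policy $\pi$ there is a square integrable $H$ whose unique greedy action is $\pi(h)$ and which satisfies, almost surely,*

$$r_k+\gamma\max_aH(h_{k+1},a)-H_k=0 .$$

*Proof.* Let $I_k=\mathbf 1\{a_k=\pi(h_k)\}$ and

$$y_k=\sum_{j\ge1}\gamma^{-j}(2-r_{k-j})\,I_{k-j+1}\cdots I_{k-1}.$$

The $j$th term has $L^2$ norm at most $2\gamma^{-j}K^{-(j-1)/2}$. Hence $y_k$ is a positive square integrable function of $h_k$, and $\gamma y_{k+1}=2-r_k+I_ky_k$. Take $H(h_k,a)=2B+y_k\mathbf 1\{a=\pi(h_k)\}$. ∎

In particular the Bellman optimality operator is then not a contraction on $L^2$, as would be needed to apply [4, Lemma 3.7] to it.

### 3.2. A convex loss for optimal control

The proof of Theorem 3.1 exchanged a forward difference for a backward one. For control we use the backward difference from the outset. From now on the agent knows $\mu$.

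Fix $\tau\ge0$ and define

$$\psi(y)=y+\tfrac\tau2y^2,\qquad \psi^*(v)=\max_{0\le y\le B}\{vy-\psi(y)\}.$$

A maximiser is $Y(v)=\min\{B,(v-1)^+/\tau\}$ if $\tau>0$, and $Y(v)=B\,\mathbf 1\{v>1\}$ if $\tau=0$. The function $\psi^*$ is convex and $B$-Lipschitz, with subgradient $Y$. For $y\in[0,B]$ put $D(v,y)=\psi^*(v)+\psi(y)-vy$. Since $y\mapsto vy-\psi(y)$ is $\tau$-strongly concave,

$$D(v,y)\ge\tfrac\tau2\big(Y(v)-y\big)^2,\qquad D(\psi'(y),y)=0. \tag{4}$$

**Definition 3.3 (Control loss).** For an integrable functional $w$, let

$$L_k(w)=\psi^*(\bar w_{k+1}-\gamma w_k)-r_kw_k+Bw_k^- .$$

The policy and the value estimate read from $w$ are

$$\pi_w(da\mid h)\propto w^+(h,a)\,\mu(da\mid h),\qquad \hat V_k=Y(\bar w_k-\gamma w_{k-1}).$$

Where the first expression cannot be normalised we set $\pi_w=\mu$. In the stationary setting we put $L=\mathbb EL_0$. We write $L_k(W)$ for $L_k(W^\top x)$.

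The loss is convex in $w$, and hence in $W$. Since $\gamma B+1=B$,

$$|L_k(w)-L_k(w')|\le B|\bar w_{k+1}-\bar w'_{k+1}|+2B|w_k-w'_k|. \tag{5}$$

We also need a map from policies to functionals. The *flow* of an admissible policy $\pi$ with density $\rho$ is

$$w^\pi_k=\sum_{j\ge0}\gamma^j\rho_k\cdots\rho_{k-j}\,\psi'(V^\pi_{k-j}),$$

where the sum stops at $j=k$ in the general setting. Each product of densities has mean one. Therefore

$$0\le\mathbb Ew_k^\pi\le B(1+\tau B),\qquad \bar w^\pi_{k+1}-\gamma w^\pi_k=\psi'(V^\pi_{k+1}). \tag{6}$$

Call a policy $\pi$ *aligned* with $w$ if $w^+(h_k,a)\mu(da\mid h_k)$ is almost surely a multiple of $\pi(da\mid h_k)$. Thus $\pi_w$ is aligned with $w$, and $\pi$ is aligned with $w^\pi$. The next lemma holds in both settings.

**Lemma 3.4.** *Let $\pi$ be aligned with an integrable $w$. Let $u$ be an integrable random variable, and put $v=u-\gamma w_k$. Then*

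$$\begin{aligned}\mathbb E\big[\psi^*(v)-r_kw_k+Bw_k^-\big]={}&\mathbb E\big[-\psi(V^\pi_{k+1})+D(v,V^\pi_{k+1})+w_k^-(B+A^\pi_k)\big]\\&+\mathbb E\big[uV^\pi_{k+1}-\bar w_kV^\pi_k\big].\end{aligned}$$

*Proof.* By the definition of $D$,

$$\psi^*(v)-r_kw_k=D(v,V^\pi_{k+1})-\psi(V^\pi_{k+1})+uV^\pi_{k+1}-w_k\big(r_k+\gamma V^\pi_{k+1}\big).$$

Conditioning on $(h_k,a_k)$ gives

$$\mathbb E\big[w_k(r_k+\gamma V^\pi_{k+1})\big]=\mathbb E[w_kQ_k^\pi]=\mathbb E[\bar w_kV_k^\pi]+\mathbb E[w_k^+A_k^\pi]-\mathbb E[w_k^-A_k^\pi].$$

The term $\mathbb E[w_k^+A_k^\pi]$ vanishes by alignment, because $\int A^\pi(h,a)\pi(da\mid h)=0$. ∎

We can now state the main theorem. It places no restriction on $w$ beyond integrability, so it applies to every readout of every bounded reservoir.

**Theorem 3.5.** *In the stationary setting, the infimum of $L$ over integrable functionals is $-\mathbb E\psi(V_0^*)$. It is attained by the flow of any optimal admissible policy. For every integrable $w$, with $\pi=\pi_w$,*

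$$L(w)-\inf L=\mathbb E\big[\psi(V_0^*)-\psi(V_0^\pi)\big]+\mathbb ED(\bar w_0-\gamma w_{-1},V_0^\pi)+\mathbb E\big[w_0^-(B+A_0^\pi)\big],$$

*and all three terms are non-negative. In particular*

$$\mathbb E\big[V_0^*-V_0^{\pi}\big]+\frac\tau4\,\mathbb E\big(\hat V_0-V_0^*\big)^2\le L(w)-\inf L. \tag{7}$$

*Proof.* Apply Lemma 3.4 with $k=-1$ and $u=\bar w_0$. Its last term vanishes by stationarity. Hence, for any $\pi$ aligned with $w$,

$$L(w)=-\mathbb E\psi(V_0^\pi)+\mathbb ED(\bar w_0-\gamma w_{-1},V_0^\pi)+\mathbb E\big[w_0^-(B+A_0^\pi)\big]. \tag{8}$$

We have $D\ge0$ and $A^\pi\ge-B$, and $\pi_w$ is admissible. So $L(w)\ge-\mathbb E\psi(V_0^*)$. For a flow, the last two terms of (8) vanish by (4), (6) and $w^\pi\ge0$. Thus $L(w^\pi)=-\mathbb E\psi(V_0^\pi)$.

To identify the infimum, take admissible policies $\pi^1$ and $\pi^2$. Let $\pi$ follow $\pi^1$ at histories where $V^{\pi^1}\ge V^{\pi^2}$, and $\pi^2$ elsewhere. The function $U=\max(V^{\pi^1},V^{\pi^2})$ satisfies $U\le\Phi^\pi U$, where $\Phi^\pi$ is the Bellman operator of $\pi$. Iterating gives $U\le V^\pi$. The admissible values are therefore directed upwards, so some sequence of them increases almost surely to $V^*$. Monotone convergence gives $\inf L=-\mathbb E\psi(V_0^*)$, and (8) becomes the stated identity.

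Finally, $V^*\ge V^\pi\ge0$ implies

$$\psi(V^*)-\psi(V^\pi)\ge(V^*-V^\pi)+\tfrac\tau2(V^*-V^\pi)^2 .$$

Add the bound (4), and use $(\hat V-V^*)^2\le2(\hat V-V^\pi)^2+2(V^*-V^\pi)^2$ to obtain (7). ∎

Equation (8) also gives a certificate that does not involve $V^*$. With $\tau=0$, the number $-L(w)$ is a lower bound on the expected value of $\pi_w$, however poorly the reservoir approximates.

Memory is needed for convexity. Take two actions, uniform behaviour, no observations and $r_k=\mathbf 1\{a_k=a_{k-1}\}$. Consider any convex objective on history-independent readouts, together with a rule that turns readouts into policies, and suppose both treat the two actions symmetrically. If the objective has a minimiser then it has a symmetric one, which yields the uniform policy and earns $1/2$ per step. Either constant policy earns $1$ per step after the first.

### 3.3. Connection to linear programming

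Several ingredients of the control loss have antecedents.

- The flow is a weighted form of the followon trace [20].
- The linearity of the constraint (6) is a discounted version of the sequence form for decision trees [21].
- Penalising the constraints of the dual linear program and applying stochastic subgradients was proposed in [22]. That method needs the transition probabilities into each state.
- DualDICE [23] reads a density ratio from a forward residual, and uses a saddle point to handle the conditional expectation. Our construction is its adjoint: a value is read from a backward residual.
- The use of a convex $\psi$ to elicit an optimiser together with its optimal value follows an idea of Fissler and Ziegel [24].

On a Markov state space, the flow constraint averages over predecessor states, so penalising it brings double sampling back. A history has exactly one predecessor, and the constraint can be checked along the observed path. This is what makes $L$ an ordinary expected loss.

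### 3.4. Training the readout online

We apply subgradient descent to $L_k(W)+\frac\lambda2\|W\|^2$, with the step sizes of [25].

> **Algorithm 1 (Online learning).** Choose $\lambda>0$ and set $W_0=0$. For $k=0,1,\dots$:
>
> 1. Recommend the policy $\hat\pi(da\mid h_k)\propto\big(W_k^\top x(h_k,a)\big)^+\mu(da\mid h_k)$.
> 2. Execute $a_k\sim\mu(\cdot\mid h_k)$, and observe $r_k$ and $\omega_{k+1}$.
> 3. Set $d_k=\bar x_{k+1}-\gamma x_k$ and $\hat V_{k+1}=Y(W_k^\top d_k)$.
> 4. Set $g_k=\hat V_{k+1}d_k-\big(r_k+B\,\mathbf 1\{W_k^\top x_k<0\}\big)x_k$.
> 5. Set $W_{k+1}=W_k-\dfrac{g_k+\lambda W_k}{\lambda(k+1)}$.

Each $W_k$ is a function of $h_k$, so $\hat\pi$ is a policy in the sense of Definition 2.1. Its value $V_k^{\hat\pi}$ is the return from following the recommendations from time $k$ onwards while the recursion continues to run.

The update is close to temporal difference learning. After regrouping consecutive steps, the terms other than the sign penalty and the regulariser are $(r_k+\gamma\hat V_{k+1})x_k-\hat V_k\bar x_k$. Given $h_k$, this has the same mean as $(r_k+\gamma\hat V_{k+1}-\hat V_k)x_k$.

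**Theorem 3.6.**

*(i) In the general setting, suppose $\mathbb E\|x_k\|^2\le X^2$ for all $k$. Then for every admissible $\pi$, every $W$ and every $\ell\ge1$,*

$$\begin{aligned}&\frac1\ell\sum_{k=1}^\ell\mathbb E\Big[\psi(V_k^\pi)-\psi(V_k^{\hat\pi})+\frac\tau2\big(\hat V_k-V_k^{\hat\pi}\big)^2\Big]\\&\qquad\le3B\max_{0\le k\le\ell}\mathbb E|W^\top x_k-w_k^\pi|+\frac\lambda2\|W\|^2+\frac{27B^2X^2(1+\log\ell)}{\lambda\ell}+\frac{B^2(1+\tau B)}{\ell}.\end{aligned}$$

*(ii) Let the process be stationary and ergodic, and let the reservoir be bounded and finite dimensional. Then $W_k$ converges almost surely to the minimiser $W_\lambda$ of $L(W)+\frac\lambda2\|W\|^2$.*

*(iii) Suppose also that the inputs are bounded, and let $\varepsilon,\delta>0$. The ESN of Theorem 2.4 can be chosen so that, with probability at least $1-\delta$, the right side of (7) at $w=W_\lambda^\top x$ is below $\varepsilon$ for all sufficiently small $\lambda$.*

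*Proof.* (i) The vector $g_k$ is a subgradient of $L_k$ at $W_k$, and $\|g_k\|\le B\|\bar x_{k+1}\|+2B\|x_k\|$. For $k\ge1$ the recursion gives $\lambda W_k=-k^{-1}\sum_{j<k}g_j$. Hence $g_k$ and $\lambda W_k$ both have root mean square norm at most $3BX$, and $\tilde g_k=g_k+\lambda W_k$ has root mean square norm at most $6BX$.

Let $F_k=L_k+\frac\lambda2\|\cdot\|^2$. Strong convexity and the update rule give

$$\begin{aligned}F_k(W_k)-F_k(W)&\le\tilde g_k^\top(W_k-W)-\frac\lambda2\|W_k-W\|^2\\&=\frac{\lambda k}2\|W_k-W\|^2-\frac{\lambda(k+1)}2\|W_{k+1}-W\|^2+\frac{\|\tilde g_k\|^2}{2\lambda(k+1)}.\end{aligned}$$

Summing over $k$,

$$\sum_{k<\ell}\big(F_k(W_k)-F_k(W)\big)\le\sum_{k<\ell}\frac{\|\tilde g_k\|^2}{2\lambda(k+1)}. \tag{9}$$

Write $c_\ell=B^2X^2(1+\log\ell)/\lambda$. Taking expectations,

$$\sum_{k<\ell}\mathbb EL_k(W_k)\le\sum_{k<\ell}\mathbb EL_k(W)+\frac{\lambda\ell}2\|W\|^2+18c_\ell. \tag{10}$$

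To bound the left side from below, apply Lemma 3.4 to the functional $w(h_k,a)=W_k^\top x(h_k,a)$, the policy $\hat\pi$, and

$$u=W_k^\top\bar x_{k+1}=\bar w_{k+1}+\frac{\tilde g_k^\top\bar x_{k+1}}{\lambda(k+1)}.$$

Since $\bar w_0=0$, the last terms of the lemma sum to

$$\mathbb E[\bar w_\ell V_\ell^{\hat\pi}]+\sum_{k<\ell}\frac{\mathbb E\big[\tilde g_k^\top\bar x_{k+1}V_{k+1}^{\hat\pi}\big]}{\lambda(k+1)}.$$

By Cauchy–Schwarz this is at least $-3c_\ell-6c_\ell$. Using (4), we obtain

$$\sum_{k<\ell}\mathbb EL_k(W_k)\ge\sum_{k=1}^\ell\mathbb E\Big[-\psi(V_k^{\hat\pi})+\frac\tau2\big(\hat V_k-V_k^{\hat\pi}\big)^2\Big]-9c_\ell. \tag{11}$$

For the right side of (10), apply the lemma to $w^\pi$ with $u=\bar w^\pi_{k+1}$. By (4) and (6),

$$\sum_{k<\ell}\mathbb EL_k(w^\pi)\le-\sum_{k=1}^\ell\mathbb E\psi(V_k^\pi)+B^2(1+\tau B). \tag{12}$$

By (5), $\mathbb EL_k(W)\le\mathbb EL_k(w^\pi)+3B\max_{j\le\ell}\mathbb E|W^\top x_j-w_j^\pi|$. Combining this with (10)–(12) proves (i).

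(ii) Let $\|x_k\|\le X$ and put $G=3BX$. Each $L_k$ is then $G$-Lipschitz with $L_k(0)=0$, and

$$\|W_k\|\le\frac G\lambda,\qquad\|W_{k+1}-W_k\|\le\frac{2G}{\lambda(k+1)}. \tag{13}$$

For $M\ge1$ define the stationary sequence

$$\Delta_k^M=\sup_{\|W\|\le G/\lambda}\Big|\frac1M\sum_{j<M}L_{k+j}(W)-L(W)\Big|.$$

The ergodic theorem on finite nets of the ball, together with the Lipschitz bound, gives $\mathbb E\Delta_0^M\to0$ as $M\to\infty$. For fixed $M$, (13) implies

$$\frac1\ell\sum_{k<\ell}L_k(W_k)=\frac1\ell\sum_{k<\ell}\frac1M\sum_{j<M}L_{k+j}(W_k)+o(1).$$

Apply the ergodic theorem to $\Delta^M$ and then let $M\to\infty$. This shows that, almost surely,

$$\frac1\ell\sum_{k<\ell}\big(L_k(W_k)-L(W_k)\big)\to0 .$$

Let $F=L+\frac\lambda2\|\cdot\|^2$. Inequality (9) at $W=W_\lambda$ now gives $\limsup\ell^{-1}\sum_{k<\ell}F(W_k)\le F(W_\lambda)$. By strong convexity,

$$\frac1\ell\sum_{k<\ell}\|W_k-W_\lambda\|^2\to0. \tag{14}$$

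Suppose $\|W_k-W_\lambda\|\ge2\varepsilon$. Then (13) keeps the distance at least $\varepsilon$ throughout $[k,(1+\varepsilon\lambda/(2G))k]$. By (14) this can happen for only finitely many $k$.

(iii) By (5), $L$ is $3B$-Lipschitz on $L^1$. Choose a bounded $w$ with $L(w)<\inf L+\varepsilon/3$. Theorem 2.4 gives a readout $W$ with $\|W^\top x-w\|_2<\varepsilon/(9B)$. Whenever $\lambda\|W\|^2/2<\varepsilon/3$, we have $L(W_\lambda)\le F(W)<\inf L+\varepsilon$. ∎

No mixing time appears in (i), because the dependence between time steps is absorbed by the telescoping term of Lemma 3.4. The behaviour policy may depend on the history in any way, including through earlier readouts.

## 4. Application to policy search

We return to the general setting. Let $\phi(h,a)$ be a functional with values in a separable Hilbert space, normalised so that

$$\int\|\phi(h,a)\|^2\mu(da\mid h)\le1\quad\text{for every }h.$$

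For $R>1$, let $\Pi_R$ be the set of policies of the form $\theta^\top\phi(h,a)\,\mu(da\mid h)$ with $\|\theta\|\le R$. For example, take $K$ actions, $n$ observation symbols, uniform $\mu$ and one-hot features. Then $\Pi_R$ contains every memoryless policy when $R=K\sqrt n$.

We assume nothing about values or dynamics, and $\Pi_R$ need not contain an optimal policy. The value need not be concave in $\theta$, and optimising over such classes is NP-hard in general [26]. We measure a learned policy by

$$\mathcal R_\ell(\hat\pi,\pi)=\frac1\ell\sum_{k=1}^\ell\mathbb E\big[V_k^\pi-V_k^{\hat\pi}\big].$$

The rate is governed by

$$\Lambda=\max(R,1/\gamma),\qquad\vartheta=\frac{\log(1/\gamma)}{2\log\Lambda}\le\frac12 .$$

### 4.1. A reservoir for linear policies

Put $\phi_i=0$ for $i<0$, and define

$$x(h_k,a)=\bigoplus_{j=0}^{m-1}\phi(h_k,a)\otimes\phi_{k-1}\otimes\cdots\otimes\phi_{k-j}. \tag{15}$$

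This is a truncated Volterra reservoir of the kind studied in [27]. As in improper kernel learning [28], the learned policy will lie outside the class with which it competes.

**Theorem 4.1.** *Let $\ell\ge2$. Run Algorithm 1 on the reservoir (15) with $\tau=0$, $m=\lceil\log\ell/(2\log\Lambda)\rceil$ and $\lambda=\ell^{\vartheta-1}$. Then in every environment*

$$\sup_{\pi\in\Pi_R}\mathcal R_\ell(\hat\pi,\pi)\le C\,\ell^{-\vartheta}\log^2\ell,$$

*where $C$ depends only on $\gamma$ and $R$. With $K$ actions, the first $\ell$ steps need $O(\ell^2(K^2+m))$ arithmetic operations and inner products of features.*

*Proof.* Successive conditioning shows that each block of (15) has mean square norm at most one. So we may take $X^2=m$.

Let $\pi\in\Pi_R$ have parameter $\theta$, and put $W=\bigoplus_{j<m}\gamma^j\theta^{\otimes(j+1)}$. Since $\psi'=1$, the readout $W^\top x_k$ equals the sum of the terms with $j<m$ in the flow $w_k^\pi$. Hence

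$$\mathbb E|W^\top x_k-w_k^\pi|\le B\gamma^m\le B\ell^{-\vartheta},\qquad\|W\|^2\le mR^2(\gamma\Lambda)^{2(m-1)}\le mR^2\ell^{1-2\vartheta}.$$

Theorem 3.6(i) now gives

$$\mathcal R_\ell(\hat\pi,\pi)\le\Big(3B^2+\tfrac12mR^2+27B^2m(1+\log\ell)\Big)\ell^{-\vartheta}+\frac{B^2}\ell .$$

For the running time, $W_k$ is a linear combination of the vectors $x(h_i,b)$ with $i\le k$, and

$$x(h_k,a)^\top x(h_i,b)=\phi(h_k,a)^\top\phi(h_i,b)\sum_{j<m}\prod_{t=1}^j\phi_{k-t}^\top\phi_{i-t}.$$

Step $k$ therefore costs $O((k+1)(K^2+m))$. ∎

### 4.2. A matching lower bound

The exponent cannot be improved, even by a learner with unlimited computation that competes with only two policies. A learner here is any policy chosen without knowledge of the environment. A similar transition between two exponents occurs in open-loop planning [29].

**Theorem 4.2.** *Let $R>1$ and let $\ell$ be sufficiently large. There are a behaviour policy on three actions, a normalised feature map into $\mathbb R^2$ and two environments with the following property. For every policy $\hat\pi$, in at least one of the two environments,*

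$$\sup_{\pi\in\Pi_R}\mathcal R_\ell(\hat\pi,\pi)\ge c\,\ell^{-\vartheta}(\log\ell)^{-7/2},$$

*where $c>0$ depends only on $\gamma$ and $R$.*

*Proof.* Take an integer $m\ge1$ and $\eta\in(0,1]$ such that $p=(1+\eta)^2/R^2\le1$. Assume that either $m=1$ or $p\le\gamma$. The actions are $0$ and $\pm1$. The behaviour policy draws them independently, giving probability $p/2$ to each of $\pm1$. For $s=\pm1$ put

$$\phi(a)=\frac{(|a|,\sqrt\eta\,a)}{\sqrt{p(1+\eta)}},\qquad\theta_s=\sqrt{\frac{1+\eta}p}\,\big(1,s\sqrt\eta\big).$$

Then $\phi$ is normalised and $\|\theta_s\|=R$. The corresponding policy $\pi_s$ plays $a=\pm1$ with probability $(1+s\eta a)/2$.

Let $\chi_i=a_{i-m+1}|a_{i-m+2}\cdots a_i|$, with $\chi_i=0$ for $i<m-1$. In environment $s$ there are no observations, and $r_i$ is Bernoulli with mean $\frac12+s\varepsilon\chi_i$. Here $\varepsilon\le1/4$ will be chosen below.

Fix $1\le k\le\ell$. Suppose $\mu$ is followed before time $k$ and $\pi_s$ afterwards. Then $s\chi_{k+j}$ has mean $0$ for $j<m-1$ and mean $\eta$ otherwise. In environment $s$, therefore,

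$$\mathbb EV_k^{\pi_s}=B/2+\varepsilon\eta B\gamma^{m-1}. \tag{16}$$

Now let $\mathbb P_s$ be the law in environment $s$ when $\mu$ is followed before time $k$ and $\hat\pi$ afterwards. Fix $j\ge0$ with $k+j\ge m-1$. Let $\Omega_j$ be the event that $a_i\ne0$ for all $i$ with $k+j-m+1\le i<k$. It has probability $p^{(m-1-j)^+}$ under both laws, and $\chi_{k+j}=0$ outside it.

Conditioning on $\Omega_j$ changes only the distributions of those actions, and in the same way for both signs. Under the conditioned laws, the expected number of $i<k+j$ with $\chi_i\ne0$ is at most $N+j$, where $N=\ell p^m+m$. Indeed each $i\le k-m$ contributes at most $p^m$, and at most $m+j$ indices remain.

Each such reward contributes

$$2\varepsilon\log\frac{1+2\varepsilon}{1-2\varepsilon}\le16\varepsilon^2$$

to the relative entropy between the conditioned laws of $(h_{k+j},a_{k+j})$. The other rewards and all the actions contribute nothing. Pinsker's inequality gives

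$$\tfrac12\big(\mathbb E_+\chi_{k+j}-\mathbb E_-\chi_{k+j}\big)\le3\varepsilon\,p^{(m-1-j)^+}\sqrt{N+j}.$$

Splitting the sum at $j=m-1$, and using $p\le\gamma$ when $m>1$, we have

$$\sum_{j\ge0}\gamma^jp^{(m-1-j)^+}\sqrt{N+j}\le\gamma^{m-1}\sqrt{2N}\,(m+B^2).$$

The average of $\mathbb EV_k^{\hat\pi}$ over the two environments is thus at most $B/2+9\varepsilon^2mB^2\gamma^{m-1}\sqrt N$. Take $\varepsilon=\eta/(18mB\sqrt N)$, compare with (16), and average over $k$. For at least one sign $s$,

$$\mathcal R_\ell(\hat\pi,\pi_s)\ge\frac{\eta^2\gamma^{m-1}}{36\,m\sqrt{\ell p^m+m}}. \tag{17}$$

If $\gamma R\le1$, take $m=1$ and $\eta=\min(1,R-1)$. Then (17) is at least $c\ell^{-1/2}$.

If $\gamma R>1$, take $m=\lceil\log\ell/(2\log R)\rceil$ and $\eta=1/m$. For large $\ell$ we have $p\le\gamma$, $\ell p^m\le e^2$ and $\gamma^{m-1}\ge\ell^{-\vartheta}$. Then (17) is at least $c\ell^{-\vartheta}m^{-7/2}$. ∎

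## 5. Conclusions and future work

We have shown that a network with memory does not need a second sample of each transition. For policy evaluation, the bias of least squares on temporal differences is an invertible filter that preserves the ranking of actions. For control, one convex loss yields both a near-optimal policy and the optimal value. Gradient descent on that loss has a finite-time guarantee in arbitrary environments, and converges under ergodicity alone. On a Volterra reservoir it attains the minimax exponent for linear policy classes in polynomial time.

The results have three limitations. First, the control loss requires the behaviour policy to be known. Second, performance is measured from histories generated by that policy. Third, flows contain products of likelihood ratios, so the reservoirs and readouts that represent them can be large. Theorem 4.2 shows that the resulting statistical cost is unavoidable for general environments, but the loss takes no advantage of Markov structure when it is present.

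It would be valuable to find a convex loss that adapts to such structure. It also remains open whether the rate of Theorem 4.1 can be attained by a random ReLU reservoir of polynomial size.
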